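# Minimax Regret with Optimal Local Switching Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many entries of a deterministic policy a learner must change to achieve low regret in an $H$-step episodic MDP with $S$ states and $A$ actions. For $K$ episodes and $T=KH$ steps, Bai, Xie, Jiang and Wang obtained regret $\tilde O(\sqrt{H^3SAT})$ with local switching cost $O(H^3SA\log K)$. The best local bound since obtained at the minimax regret $\tilde O(\sqrt{H^2SAT})$ is $O(H^2SA\log T)$. For fixed or i.i.d. initial states and $K$ above an explicit threshold, we achieve minimax regret with local switching cost $O(HSA\log\log K)$, which matches a known lower bound. The threshold becomes polynomial if we allow $O(H^{1+\alpha}S)$ more switches, for any fixed $\alpha>0$. For adversarial initial states, we give a model-free algorithm with minimax regret and local switching cost $O(H^2SA\log(H\log K))$.

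## 1 Introduction

We consider reinforcement learning (RL) in which each change to the deployed policy has a price. A policy is a table with one action for each step and state, and the *local switching cost* counts the edits made to that table during learning. This is the relevant count when each rule, such as a treatment recommendation, must be approved or installed separately.

Bai, Xie, Jiang and Wang [1] introduced this measure. They proved an upper bound of $O(H^3SA\log K)$ for a variant of Q-learning, and a lower bound of $\Omega(HSA)$ for all algorithms with sublinear regret. They left open whether the factors $H^2$ and $\log K$ between the two are needed.

Our contributions are as follows.

- For fixed or i.i.d. initial states and large $K$, we obtain regret $\tilde O(\sqrt{H^2SAT})$ with local switching cost $O(HSA\log\log K)$ (Theorem 3 and Corollary 4). The regret is optimal up to logarithms, and the switching cost is optimal up to a constant (Section 7).
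- In the full setting of [1], with a model-free learner and adversarial initial states, we obtain the same regret with local switching cost $O(H^2SA\log(H\log K))$ (Theorem 5). To our knowledge, this is the first model-free bound that is doubly logarithmic in $K$.
- The first algorithm uses $O(H+\log\log K)$ batches, so it can be run concurrently (Section 5).

| Result | Regret for large $K$, up to logarithms | Switching cost | Initial states |
|---|---|---|---|
| Bai et al. [1] | $\sqrt{H^3SAT}$ | local, $H^3SA\log K$ | adversarial |
| Zhang, Zhou, Ji [2] | $\sqrt{H^2SAT}$ | local, $H^2SA\log T$ | adversarial |
| Qiao et al. [3] | $\sqrt{H^4S^2AT}$ | global, $HSA\log\log T$ | fixed |
| **Corollary 4(a)** | $\sqrt{H^2SAT}$ | local, $HSA\log\log K$ | fixed or i.i.d. |
| **Theorem 5** | $\sqrt{H^2SAT}$ | local, $H^2SA\log(H\log K)$ | adversarial |

### 1.1 Prior work

**Low-regret RL.** The minimax regret is $\sqrt{H^2SAT}$ up to logarithms [4, 5]. UCB-Advantage [2] attains it without storing a model. Later model-free algorithms reach this rate at smaller $K$ [6, 7], with switching cost bounds that are at least logarithmic in $K$.

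**Low switching cost and batched algorithms.** In stochastic bandits, $O(\log\log K)$ rounds of elimination suffice [8], and we borrow the batch lengths of that work. For tabular MDPs, Gao et al. [9] give local cost $O(HSA\log K)$ with larger than minimax regret. Qiao et al. [3] reach $O(HSA\log\log T)$ for the global cost, where one switch may rewrite all $HS$ entries.

The closest work to Theorem 3 is by Zhang, Jiang, Zhou and Ji [10], who attain minimax regret with $O(H+\log\log K)$ batches of *randomized* policies. We follow their outline of two exploration passes followed by elimination with an optimal design. Converting each batch to deterministic policies, as in Section 3, would cost order $H^2SA+HSA\log\log K$. Our main new ingredient is an exploration procedure that removes the first term.

## 2 Problem setup

A *triple* $z=(h,x,a)$ consists of a layer $h\in[H]$, a state and an action. It has an unknown deterministic reward $r_z\in[0,1]$ and an unknown next-state distribution $P_z$. We write $P_zV=\sum_yP_z(y)V_{h+1}(y)$. All policies are deterministic maps $\pi:[H]\times\mathcal S\to\mathcal A$. The value functions $V^\pi,V^\star,Q^\star$ are defined as usual, and $\Delta_z=V_h^\star(x)-Q_h^\star(x,a)$.

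**Regret.** The learner knows $K$. Before episode $k$ it chooses $\pi_k$, and then it receives the initial state $x_1^k$. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^\star(x_1^k)-V_1^{\pi_k}(x_1^k)\big].$$

**Notation.** We assume $H,S,A\ge2$ and $K\ge16$. For a failure probability $p$, put $\ell=10\log(2HSAK/p)$. The symbols $O$ and $\lesssim$ hide absolute constants, and $\tilde O$ also hides powers of $\ell$.

### 2.1 Local and global switching cost

As in [1], define
$$N_{\rm switch}=\sum_{k<K}\big|\{(h,x):\pi_k(h,x)\ne\pi_{k+1}(h,x)\}\big|,\qquad N^{\rm gl}_{\rm switch}=\sum_{k<K}\mathbf 1\{\pi_k\neq\pi_{k+1}\}.$$
Then $N^{\rm gl}_{\rm switch}\le N_{\rm switch}$. We sometimes count edits through policies that are never played. By the triangle inequality, this only overestimates the cost.

## 3 Splitting flows into deterministic policies

We first review two known facts about occupancy measures, with proofs in the form we need.

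Add a layer $0$ with a single triple $z_0$ of reward zero, whose transition is the initial distribution. A *model* $P'$ assigns to each triple a nonnegative vector $P'_z$ of mass at most one. A *flow* of $P'$ on the layers below $t$ is a vector $q\geq0$ with $q(z_0)=1$ and
$$\sum_aq(h,x,a)=\sum_{z\text{ in layer }h-1}q(z)P'_z(x)\qquad(1\le h<t).$$
Its *output* is the vector given by the right side at $h=t$. Each policy $\pi$ induces a flow $q^\pi$.

A *menu* $\mathcal B$ gives a nonempty action set $\mathcal B_h(x)$ for each step and state. Its *excess* is $\mathrm{ex}(\mathcal B)=\sum_{h,x}(|\mathcal B_h(x)|-1)$. A policy is *in* $\mathcal B$ if it uses only these actions.

**Lemma 1** (Splitting; Feinberg and Rothblum [11]). *Let $q$ be a flow supported on $\mathcal B$, and let $\pi^0$ be any policy in $\mathcal B$. Then $q=\sum_{i=0}^u\lambda_iq^{\pi^i}$ for a probability vector $\lambda$ and policies $\pi^i$ in $\mathcal B$, where $u\le\mathrm{ex}(\mathcal B)$ and consecutive policies differ in one entry.*

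*Proof.* We allow any mass $q(z_0)$, with weights summing to that mass, and induct on the excess. Let $\lambda_0$ be the largest number with $q'=q-\lambda_0q^{\pi^0}\ge0$. Choose $z$ with $q^{\pi^0}(z)>0=q'(z)$ in the earliest possible layer. If $z=z_0$, then $q'=0$ and we are done.

Otherwise $z=(h,x,a)$, and $q'$ is positive on every earlier triple in the support of $q^{\pi^0}$. So $q'$ brings positive mass to $(h,x)$, which leaves by some action $a'\ne a$. Delete $a$ from $\mathcal B_h(x)$, change that entry of the policy to $a'$, and apply the induction hypothesis to $q'$. ∎

To *sweep $q$ for $n$ episodes*, apply Lemma 1 with $\pi^0$ equal to the current policy, and play each $\pi^i$ in turn for $\lceil\lambda_in\rceil$ episodes. This costs at most $\mathrm{ex}(\mathcal B)$ edits and takes at most $n+\mathrm{ex}(\mathcal B)+1$ episodes.

**Lemma 2** (Thinning; standard for constrained MDPs [12]). *For each flow $q$ there is a flow $q'$ with the same output and $\operatorname{supp}q'\subseteq\operatorname{supp}q$, whose number of positive entries exceeds the number of pairs $(h,x)$ it visits by at most $S$.*

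*Proof.* Take a vertex $q'$ of the polytope of flows that have this output and are supported in $\operatorname{supp}q$. The constraint columns of its positive entries are linearly independent. The conservation equation of an unvisited pair vanishes on these columns. This leaves one equation per visited pair and $S$ output equations. ∎

## 4 Policy elimination with sparse sweeps

Until Section 4.3, the initial states are i.i.d. from an unknown distribution.

### 4.1 Algorithm description

**High-level idea.** We explore one layer at a time. By Lemma 2, a flow covering layer $t$ can be swept with $S$ edits, however large $t$ is. The expensive step is moving from the flow for one layer to the flow for the next. We therefore keep an old flow on the layers below a checkpoint $c(t)$ and rebuild only the remaining layers.

**Checkpoint schedule.** Fix integers $d,j\geq1$ with $\binom{d+j}{d}\ge H$. Define ordered trees $\mathcal T(d,j)$ recursively. If either parameter is zero, the tree is a single node. Otherwise, list the nodes of $\mathcal T(d,j-1)$ and then those of $\mathcal T(d-1,j)$, and make the second root a child of the first. Keep the first $H$ nodes, labelled $1,\dots,H$, and let $c(t)$ be the parent of $t$. This is the binomial schedule used for dynamic data structures [13] and for checkpointing [14].

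**Estimates.** Layer $t$ is estimated from round $t$ of Algorithm 1 alone. Let $N_z$ be the number of visits to $z$ in that round, and let $N_z^+=\max\{N_z,1\}$. Let $\hat P_z$ be the empirical transition and $\hat r_z$ the observed reward (uniform and zero if $N_z=0$). Put
$$\underline P_z(y)=\Big(\sqrt{\hat P_z(y)}-\sqrt{\ell/N_z^+}\Big)_+^2,\qquad \epsilon_z=\min\{2,\,4S\ell/N_z^+\},\qquad b_z=2H\sqrt{\epsilon_z}.$$

**Algorithm 1: Explore$(\mathcal M,n)$**, for a menu $\mathcal M$. All flows here are flows of $\underline P$.

In round $0$, move the current policy into $\mathcal M$, play $n$ episodes and estimate layer $0$. In round $t=1,\dots,H$:

1. If $t=1$, let $q^1$ be the flow on $z_0$ alone. Otherwise let $c=c(t)$. For each state $y$, use dynamic programming to find $\pi^y$ in $\mathcal M$ that maximizes, from every state of layer $c$, the $\underline P$-probability of reaching $(t,y)$. Extend $q^c$ through layers $c,\dots,t-1$ by sending a $1/S$ fraction of its output along each $\pi^y$. Thin the result by Lemma 2 to get $q^t$.
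2. For $1\le h<t$, let $\mathcal B^t_h(x)$ be the set of actions that $q^t$ uses at $(h,x)$. If there are none, take one action from $\mathcal B_h^c(x)$ when $h<c$, or from $\mathcal M_h(x)$ when $h\ge c$. Move the current policy into $\mathcal B^t$, editing only entries that lie outside it.
3. For each action $a$, set $\pi(t,x)=a$ at every $x$ with $a\in\mathcal M_t(x)$, and sweep $q^t$ for $n$ episodes using the menu $\mathcal B^t$.
4. Estimate layer $t$.

The main algorithm uses the parameters
$$n_1=\lceil\sqrt K/(HA)\rceil,\qquad n_2=\lceil K^{5/8}\rceil,\qquad\delta_n=600H^3S^{d+2}\ell^2/n,\qquad\delta=\delta_{n_2},$$
$$m_i=K^{1-2^{-i}},\qquad w_i=10\sqrt{H^3SA\ell/m_i}+16H^2SA(\delta+\ell/m_i).$$

**Algorithm 2: Elimination with sparse sweeps.** Stop as soon as $K$ episodes have been played.

1. Run Explore with the full menu and $n=n_1$. Working backward from zero terminal values, compute
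$$\overline Q_z=\min\{H,\hat r_z+\hat P_z\overline V+b_z\},\qquad\underline Q_z=\max\{0,\hat r_z+\hat P_z\underline V-b_z\},$$
where $\overline V,\underline V$ are the maxima over actions. Let $\mathcal M_h(x)=\{a:\overline Q_{(h,x,a)}\ge\underline V_h(x)\}$.
2. Run Explore$(\mathcal M,n_2)$ and fix its estimates $\hat P,\hat r$ from now on. Let $\hat V$ be their optimal value function on $\mathcal M$. Let $\mathcal C_1$ be the set of flows of $\hat P$ on all layers that are supported on $\mathcal M$.
3. For batches $i=1,2,\dots$:
   - Choose $\mu_i\in\mathcal C_i$ maximizing $\sum_z\log\mu_i(z)$, where the sum is over coordinates not identically zero on $\mathcal C_i$.
   - Sweep $\mu_i$ for $m_i$ episodes using the menu $\mathcal M$.
   - Let $\hat\theta_z$ be $\hat r_z$ plus the average of $\hat V_{h+1}(x_{h+1})-\hat P_z\hat V$ over this batch's visits to $z$. An empty average is zero.
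   - Set $\mathcal C_{i+1}=\{q\in\mathcal C_i:\langle q,\hat\theta\rangle\ge\max_{q'\in\mathcal C_i}\langle q',\hat\theta\rangle-2w_i\}$.

### 4.2 Regret and switching cost guarantee

**Theorem 3** (Sparse sweeps achieve minimax regret with low switching cost). *Let $\binom{d+j}{d}\ge H$. Algorithm 2 always satisfies*
$$N_{\rm switch}\lesssim HSA\log\log K+jHS,\qquad N_{\rm switch}^{\rm gl}\lesssim HSA\log\log K.$$
*With probability at least $1-p$,*
$$\mathrm{Regret}(K)\lesssim\Big(\sqrt{H^3SAK\ell}+H^7S^{d+3}A^2\ell^2K^{3/8}\Big)\log\log K.$$
*In particular, the regret is $\tilde O(\sqrt{H^2SAT})$ for $K\ge K_0(d):=H^{44}S^{8d+20}A^{12}$.*

**Corollary 4.** *For $K\ge K_0(d)$, regret $\tilde O(\sqrt{H^2SAT})$ is achieved together with either of the following.*

*(a) $N_{\rm switch}=O(HSA\log\log K)$, for some $d=2^{O(\sqrt{\log H})}$.*

*(b) $N_{\rm switch}=O(HSA\log\log K+dH^{1+1/d}S)$, for any chosen $d\ge1$.*

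*Proof.* For (a), take $j=\lceil\sqrt{\log_2H}\rceil$ and $d=j2^j$. Then $\binom{d+j}{j}\ge(d/j)^j\ge H$, and $K\ge2^d$ gives $j\le\log_2\log_2K$. For (b), take $j=\lceil dH^{1/d}\rceil$ and use $\binom{d+j}{d}\geq(j/d)^d$. ∎

The threshold in (a) is not polynomial, since it contains a factor $S^{H^{o(1)}}$. In (b) it is polynomial for each fixed $d$, and the extra term is absorbed whenever $A\log\log K\ge dH^{1/d}$. We have not optimized the exponents in $K_0$. Theorem 3 is proved in Appendix A.

### 4.3 A model-free guarantee for adversarial initial states

Our second algorithm uses the reference-advantage update of [2]. As in [6], the reference tracks the value estimate until it is frozen. The new parts are the stage lengths and their analysis.

Divide the visits to each triple into consecutive stages of lengths
$$L_1=H,\qquad L_{i+1}=\lceil(1+1/H)g_iL_i\rceil,\qquad g_i=\max\{1,D/L_i\}^{1/(30H)},\qquad D=\frac K{H^7SA}.$$
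Let $n_0=\lceil c_1(H^5SA\ell)^{3/4}K^{1/4}\rceil$. Here and below, $c_1,c_2$ are sufficiently large absolute constants.

**Algorithm 3: Q-learning with accelerated stages.**

1. Initialize $Q\equiv H$. Maintain $V_h(x)=\max_aQ_{(h,x,a)}$, and act greedily with a fixed tie-breaking rule.
2. Keep a reference $R_h(x)$ equal to $V_h(x)$ until the $n_0$-th visit to $(h,x)$ has been processed. Then freeze it and call $(h,x)$ *settled*. Layer $H+1$ is always settled, with $V=R=0$.
3. Suppose a stage of $z$, of length $L$, ends at its $t$-th visit. Let $V_s,R_s$ be the values of $V_{h+1},R_{h+1}$ at the next state of visit $s$, read at the time of that visit. Let $u$ count the visits whose next state was then unsettled. Write $\mathsf A$ for the average over all $t$ visits and $\mathsf L$ for the average over the last $L$. With $\hat\sigma^2=\mathsf A(R_s^2)-\mathsf A(R_s)^2$, set
$$\beta=c_2\big(\hat\sigma\sqrt{\ell/t}+\sqrt{\ell/L}+H(u+\ell)/t\big),$$
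$$Q_z\leftarrow\min\big\{Q_z,\ \ r_z+\mathsf L(V_s)+H\sqrt{\ell/L},\ \ r_z+\mathsf A(R_s)+\mathsf L(V_s-R_s)+\beta\big\}.$$

Running sums implement this with $O(HSA)$ stored numbers.

**Theorem 5** (Q-learning with doubly logarithmic switching cost). *Let the initial states be chosen by an adaptive adversary. Algorithm 3 always satisfies $N_{\rm switch}\lesssim H^2SA\log(H\log K)$. With probability at least $1-p$,*
$$\mathrm{Regret}(K)\lesssim\sqrt{H^3SAK\ell}+H^6S^2A\ell^2K^{1/4}.$$
*This is $\tilde O(\sqrt{H^2SAT})$ for $K\ge H^{18}S^6A^2$.*

Compared with [2], the factor $\log(HK)$ in the switching cost becomes $\log(H\log K)$. The lower-order term is also smaller than their $\tilde O(H^8S^2A^{3/2}T^{1/4})$. The proof is in Appendix B.

## 5 Application: Concurrent RL

Algorithm 2 fixes all the policies of a round or batch before it begins. There are $2H+O(\log\log K)$ rounds and batches in total. Hence $M$ machines can play the $K$ episodes in $O(H+\log\log K+K/M)$ parallel episodes. This equals the count obtained from [10]. In addition, each machine now runs a subsequence of one sequence of deterministic policies, so its local switching cost obeys Theorem 3.

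## 6 Proof overview

The proof of Theorem 3 has three steps.

(i) Round $t$ of Explore needs at most $S$ edits below its checkpoint, because the old policy and the new menu both lie in $\mathcal B^{c(t)}$ there. Each layer is rebuilt at most $j$ times. Each edge of the tree loses a factor $S$ in coverage, so the total loss is at most $S^d$.

(ii) After exploration, the suboptimality of a policy is at most twice a fixed affine function of its flow under $\hat P$, plus $O(H^4\delta)$. The factor $S^d$ enters only lower-order terms.

(iii) Elimination minimizes this affine function over a known polytope. The total variance along a trajectory is $O(H^2)$, which gives the minimax rate.

For Theorem 5, the usual propagation of error [1, 2, 5] bounds the summed error at layer $h$ by $1+O(1/H)$ times that at layer $h+1$. It needs stage lengths that grow by a factor $1+O(1/H)$, and our early stages grow much faster. We instead bound an $L^\gamma$ norm at layer $h$ by a slightly higher norm at layer $h+1$. Hölder's inequality then charges the fast stages according to the small fraction of visits they contain.

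## 7 Lower bound on switching cost

The optimality of Corollary 4(a) rests on the following known result.

**Theorem 6** (Qiao et al. [3, Theorem 4.2]). *Suppose $S\le A^{H/2}$ and the initial state is fixed. Any algorithm that uses deterministic policies and guarantees regret $\tilde O(\mathrm{poly}(H,S,A)\sqrt T)$ has worst-case global switching cost $\Omega(HSA\log\log T)$.*

Local cost is at least global cost, and $\log\log T=\Theta(\log\log K)$ when $K\ge H$. In this setting, and for large $K$, the least local switching cost compatible with minimax regret is therefore $\Theta(HSA\log\log K)$.

## 8 Conclusion

For stochastic initial states and large $K$, minimax regret and optimal local switching cost can be attained together. Two questions remain. First, can the term $dH^{1+1/d}S$ in Corollary 4(b) be removed while keeping a polynomial threshold? Second, can the dependence on $H$ in Theorem 5 be made linear, either for adversarial initial states or for model-free learners?

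## Appendix A: Proof of Theorem 3

### A.1 Basics

Each of the following standard statements fails with probability at most $4e^{-\ell}$.

- **(C1)** The mean $\hat v$ of $N$ i.i.d. Bernoulli$(v)$ variables satisfies $|\sqrt{\hat v}-\sqrt v|\le\sqrt{\ell/N}$. This is Chernoff's bound combined with $\mathrm{kl}(v'\|v)\ge(\sqrt{v'}-\sqrt v)^2$.
- **(C2)** Adapted variables $X_k\in[0,B]$ with conditional means $\bar X_k$ satisfy $\frac12\sum\bar X_k-B\ell\le\sum X_k\le2\sum\bar X_k+B\ell$.
- **(C3)** For $N$ i.i.d. variables in $[0,H]$ with variance $\sigma^2$, the empirical mean has error at most $\sigma\sqrt{2\ell/N}+H\ell/N$. The empirical standard deviation has error $O(H\sqrt{\ell/N})$ [15].
- **(C4)** The average of $N$ adapted variables in $[0,B]$ is within $B\sqrt{\ell/N}$ of the average of their conditional means.

Each of our two main proofs uses at most $(2HSAK)^5$ such statements. We work on the event, of probability at least $1-p$, that all of them hold.

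In Algorithm 2, the episodes of a round or batch are independent given the past. Given also which of them visit $z$, their next states are i.i.d. from $P_z$. Per-episode regret is nonnegative, so we may analyze the final round or batch as if it were completed.

For nonnegative vectors, put $\mathsf h^2(\mu,\mu')=\sum_\omega(\sqrt{\mu(\omega)}-\sqrt{\mu'(\omega)})^2$. The inequality $a\le2b+2(\sqrt a-\sqrt b)^2$ gives a change of measure of the kind used in [16]:
$$\mu f\le2\mu'f+2\|f\|_\infty\mathsf h^2(\mu,\mu')\qquad(f\ge0).\tag{1}$$

We also use two standard facts, valid for every policy and initial state:
$$V_1^\star(x_1)-V_1^\pi(x_1)=\mathbb E^\pi\sum_{h=1}^H\Delta_{z_h},\qquad\mathbb E^\pi\sum_{h=1}^H\mathrm{Var}_{P_{z_h}}(V^\star_{h+1})\le2H^2.\tag{2}$$
The first follows by telescoping. For the second, $0\le P_zV^\star\le V_h^\star(x)\le H$ gives
$$\mathrm{Var}_{P_z}(V^\star_{h+1})\le P_z(V^\star)^2-V_h^\star(x)^2+2H\big(V^\star_h(x)-P_zV^\star\big),$$
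and the right side telescopes in expectation.

### A.2 Cost and accuracy of exploration

**Lemma 7** (Checkpoints). *The tree $\mathcal T(d,j)$ has $\binom{d+j}d$ nodes and depth at most $d$. For $t>1$, the parent $c(t)$ is $t-1$ or an ancestor of $t-1$. Each $h$ satisfies $c(t)\le h<t$ for at most $j$ values of $t$.*

*Proof.* Induct on $d+j$. The size follows from Pascal's rule, and the depth is at most $\max\{d,1+(d-1)\}$. The only new edge leads to the first root, which is an ancestor of every other node. This edge raises the last count by one on $\mathcal T(d,j-1)$ and leaves it unchanged on $\mathcal T(d-1,j)$. ∎

**Lemma 8** (Cost). *Explore makes $O(HSA+jHS)$ edits and $O(HSA)$ global switches. It takes $O(HA(n+S))$ episodes.*

*Proof.* Lemma 2 gives $\mathrm{ex}(\mathcal B^t)\le S$. Each of the $HA$ sweeps therefore uses at most $S+1$ policies and $n+S+1$ episodes. It makes at most $2S$ edits, counting those in layer $t$. Round $0$ makes at most $HS$ edits.

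It remains to count the edits in step 2. Let $c=c(t)$. By construction, each menu is contained in its parent's menu on the layers below the parent. By Lemma 7, both $\mathcal B^{t-1}$ and $\mathcal B^t$ are then contained in $\mathcal B^c$ on the layers below $c$.

The current policy is in $\mathcal B^{t-1}$. On these layers it can therefore lie outside $\mathcal B^t$ only where $\mathcal B^c$ offers more than one action, and there are at most $S$ such pairs. The remaining layers need at most $S(t-c)$ edits. Finally, $\sum_t(t-c(t))\le jH$ by Lemma 7. ∎

Write $q^\pi,\hat q^\pi,\underline q^\pi$ for the flows of $\pi$ under $P,\hat P,\underline P$. Write $\mathbb P^\pi,\hat{\mathbb P}^\pi,\underline{\mathbb P}^\pi$ for the corresponding measures on complete trajectories.

**Lemma 9** (Accuracy). *After Explore$(\mathcal M,n)$, every triple of $\mathcal M$ satisfies $\mathsf h^2(P_z,\hat P_z)\le\epsilon_z$, $|r_z-\hat r_z|\le\epsilon_z$, and*
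$$|r_z-\hat r_z|+|(P_z-\hat P_z)V|\le b_z\quad\text{for all }V\text{ with values in }[0,H].\tag{3}$$
*For every $\pi$ in $\mathcal M$, each of $\langle q^\pi,\epsilon\rangle$, $\langle\hat q^\pi,\epsilon\rangle$ and $\mathsf h^2(\mathbb P^\pi,\hat{\mathbb P}^\pi)$ is at most $\delta_n$.*

*Proof.* By (C1), $\underline P\le P$ entrywise, and any two of $P_z,\hat P_z,\underline P_z$ are within $\epsilon_z$ in $\mathsf h^2$. The reward is exact unless $N_z=0$, in which case $\epsilon_z=2$. Since $\|P_z-\hat P_z\|_1\le2\sqrt{\epsilon_z}$, inequality (3) follows.

*Coverage.* Let $\rho_t(y)$ be the largest $\underline P$-probability of reaching $(t,y)$ with a policy in $\mathcal M$. Let $\nu^t$ be the output of $q^t$. We claim that $\nu^t\ge S^{-\mathrm{depth}(t)}\rho_t$. Equality holds at $t=1$. For $t>1$, let $U^y(x)$ be the $\underline P$-probability that $\pi^y$ reaches $(t,y)$ from $(c,x)$. By induction,
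$$\nu^t(y)\ge\frac1S\sum_x\nu^c(x)U^y(x)\ge S^{-\mathrm{depth}(t)}\sum_x\rho_c(x)U^y(x)\ge S^{-\mathrm{depth}(t)}\rho_t(y).$$

Since $P\ge\underline P$, the sweep for action $a$ visits an allowed triple $z=(t,x,a)$ at least $n\nu^t(x)$ times in expectation. Then (C2) gives
$$\rho_t(x)\le2S^d(N_z+\ell)/n\le4S^d\ell N_z^+/n.$$
The same bound holds in layer $0$, with $\rho_0=1$. Multiplying by $\epsilon_z$ and summing over layers and states gives, for every $\pi$ in $\mathcal M$,
$$\langle\underline q^\pi,\epsilon\rangle\le\eta:=32HS^{d+2}\ell^2/n.$$

*Change of model.* Let $P'$ be $P$ or $\hat P$. For $0\le i\le H+1$, consider the trajectory measure that uses $\underline P$ below layer $i$ and $P'$ from layer $i$ on. The $\mathsf h^2$ distance between measures $i$ and $i+1$ equals
$$\sum_{z\text{ in layer }i}\underline q^\pi(z)\,\mathsf h^2(\underline P_z,P_z').$$
The triangle inequality for $\mathsf h$ and Cauchy–Schwarz give $\mathsf h^2(\underline{\mathbb P}^\pi,\mathbb P'^\pi)\le2H\eta$. Hence $\mathsf h^2(\mathbb P^\pi,\hat{\mathbb P}^\pi)\le8H\eta\le\delta_n$.

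Finally, apply (1) to $f=\sum_{h=0}^H\epsilon_{z_h}\le4H$. This gives $\langle q'^\pi,\epsilon\rangle\le2\eta+16H^2\eta\le\delta_n$. ∎

### A.3 Reduction to a linear problem

From now on, sums and inner products omit $z_0$. Let $G(\pi)=\langle q^\pi,\Delta\rangle$, the expected regret of one episode of $\pi$.

**Lemma 10** (Action elimination). *The menu $\mathcal M$ from step 1 contains every optimal action. Every $\pi$ in $\mathcal M$ satisfies $G(\pi)\le8H^{5/2}\sqrt{\delta_{n_1}}$.*

*Proof.* Define $W_h(x)=\max_a(2b_z+P_zW)$, with $W_{H+1}=0$. Backward induction using (3) gives
$$0\le\overline Q_z-Q_z^\star\le W_h(x),\qquad0\le Q_z^\star-\underline Q_z\le W_h(x).$$
So optimal actions survive, and each surviving triple satisfies
$$\Delta_z\le(V^\star_h-\underline V_h)(x)+\overline Q_z-Q_z^\star\le2W_h(x).$$
Let $\pi'$ follow $\pi$ below layer $h$ and take the maximizing actions for $W$ from then on. By Cauchy–Schwarz and Lemma 9,
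$$\mathbb E^\pi W_h(x_h)\le2\langle q^{\pi'},b\rangle\le4H\sqrt{H\delta_{n_1}}.$$
Sum over $h$. ∎

All estimates below are those of step 2. Define
$$\theta_z=\hat r_z+(P_z-\hat P_z)\hat V,\qquad\Lambda(q)=\max_{q'\in\mathcal C_1}\langle q',\theta\rangle-\langle q,\theta\rangle.$$

**Lemma 11** (Linearization). *Every $\pi$ in $\mathcal M$ satisfies $G(\pi)\le2\Lambda(\hat q^\pi)+30H^4\delta$.*

*Proof.* By (1) and Lemma 9, $G(\pi)\le2\langle\hat q^\pi,\Delta\rangle+2H^2\delta$.

Put $\theta_z^\star=r_z+(P_z-\hat P_z)V^\star$, so that $\Delta_z=V_h^\star(x)-\hat P_zV^\star-\theta_z^\star$. By telescoping, $\langle q,\Delta+\theta^\star\rangle$ is the same for all $q\in\mathcal C_1$. Let $\pi^\star$ take an optimal action everywhere. It is in $\mathcal M$ and has zero gaps, so
$$\langle\hat q^\pi,\Delta\rangle=\langle\hat q^{\pi^\star}-\hat q^\pi,\theta^\star\rangle.$$
It therefore suffices to prove $\langle\hat q^\pi,|\theta^\star-\theta|\rangle\le7H^4\delta$ for all $\pi$ in $\mathcal M$.

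Let $f=V^\star-\hat V$ and $v=\sqrt{P_z}-\sqrt{\hat P_z}$. Then $P_z-\hat P_z=2v\sqrt{\hat P_z}+v^2$. Using $2ab\le a^2+b^2$ and $|f|\le H$,
$$|\theta_z^\star-\theta_z|\le|r_z-\hat r_z|+|(P_z-\hat P_z)f|\le(H+2)\epsilon_z+\hat P_zf^2.$$

Both $V^\star$ and $\hat V$ are maxima over $\mathcal M$, so (3) gives $|f_h(x)|\le\max_{a\in\mathcal M_h(x)}(b_z+\hat P_z|f|)$. Unroll this recursion and join policies at layer $h$ as in Lemma 10. By Jensen's inequality, some $\pi'$ in $\mathcal M$ satisfies
$$\hat{\mathbb E}^\pi f_h(x_h)^2\le\hat{\mathbb E}^{\pi'}\Big(\sum_{h'\ge h}b_{z_{h'}}\Big)^2\le H\langle\hat q^{\pi'},b^2\rangle\le4H^3\delta.$$
Thus $\langle\hat q^\pi,|\theta^\star-\theta|\rangle\le(H+2)\delta+4H^4\delta\le7H^4\delta$. ∎

**Lemma 12** (Batch error). *If $\delta\le1$, then in batch $i$ every $q\in\mathcal C_i$ satisfies $\langle q,|\hat\theta-\theta|\rangle\le w_i$.*

*Proof.* Write $\mu=\mu_i$ and $m=m_i$, and omit the coordinates that vanish on $\mathcal C_i$. First-order optimality of $\mu$ gives the design bound (compare [10, Lemma 1])
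$$\sum_zq(z)/\mu(z)\le HSA.\tag{4}$$

Let $\sigma_z^2=\mathrm{Var}_{P_z}(\hat V_{h+1})$. Applying (1) to $(\hat V_{h+1}-\hat P_z\hat V)^2$ gives $\sigma_z^2\le2\mathrm{Var}_{\hat P_z}(\hat V_{h+1})+2H^2\epsilon_z$. By Lemma 1, $q$ is a mixture of flows of policies in $\mathcal M$. Lemma 9 and (2), applied to the estimated MDP on $\mathcal M$, now give $\langle q,\sigma^2\rangle\le6H^2$.

Inequality (1) also gives $q^\pi(z)\ge\hat q^\pi(z)/2-\delta$. By (C2), the batch visits $z$ at least $m\mu(z)/4-m\delta/2-\ell$ times.

Triples with $\mu(z)\ge4\delta+8\ell/m$ thus receive at least $m\mu(z)/8$ visits. By (C3), Cauchy–Schwarz and (4), they contribute at most
$$\sum_zq(z)\Big(4\sigma_z\sqrt{\frac\ell{m\mu(z)}}+\frac{8H\ell}{m\mu(z)}\Big)\le10\sqrt{\frac{H^3SA\ell}m}+\frac{8H^2SA\ell}m.$$
For the other triples we use $|\hat\theta_z-\theta_z|\le H$. By (4), they contribute at most $H^2SA(4\delta+8\ell/m)$. ∎

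### A.4 Proof of Theorem 3

Once $i\ge\log_2\log_2K$ we have $m_i\ge K/2$. So there are $O(\log\log K)$ batches.

**Part I: Regret bound.** If $\delta>1$, the claim follows from $\mathrm{Regret}(K)\le HK\le HK\delta$. Assume $\delta\le1$. By (C4), the regret is at most $\sum_kG(\pi_k)+H\sqrt{K\ell}$.

Step 1 and the first batch take $O(\sqrt K+HSA)$ episodes, each contributing at most $H$. By Lemmas 8 and 10, step 2 contributes
$$O\big(HAn_2\cdot H^{5/2}\sqrt{\delta_{n_1}}+H^2SA\big)=O\big(H^{11/2}S^{d/2+1}A^{3/2}\ell K^{3/8}\big).$$

By Lemma 12, a maximizer of $\langle\cdot,\theta\rangle$ over $\mathcal C_1$ is never eliminated, and $\Lambda\le4w_i$ on $\mathcal C_{i+1}$. The function $\Lambda$ is affine, and rounding adds at most $HSA$ episodes to a sweep. By Lemma 11, batch $i+1$ therefore contributes at most
$$m_{i+1}(8w_i+30H^4\delta)+H^2SA\lesssim\sqrt{H^3SAK\ell}+H^2SA\ell K^{1/4}+H^4SAK\delta.$$
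Here we used $m_{i+1}/\sqrt{m_i}=\sqrt K$ and $m_{i+1}/m_i\le K^{1/4}$. Since $K\delta\lesssim H^3S^{d+2}\ell^2K^{3/8}$, summing over batches proves the bound.

**Part II: Bound on switching cost.** Lemma 8 covers the two calls to Explore. After them the policy stays in $\mathcal M$, so each batch makes at most $\mathrm{ex}(\mathcal M)\le HSA$ edits. Neither count uses the concentration event. ∎

## Appendix B: Proof of Theorem 5

### B.1 Notation

Let $Q^k,V^k,R^k$ be the estimates at the start of episode $k$, and let $z_h^k=(h,x_h^k,a_h^k)$. Define
$$e_h^k=(Q^k-Q^\star)_+(z_h^k),\qquad\phi_h^k=(V_h^k-V_h^\star)_+(x_h^k).$$
Greedy play gives $\phi_h^k\le e_h^k$, and $\phi^k_{H+1}=0$.

If the visit $(k,h)$ lies in stage $i$ of its triple, put $g_h^k=g_i$ and $\omega_h^k=L_{i-1}^{-1/2}$, with $L_0=1$. Let $\bar\phi_h^k$ be the average of $\phi_{h+1}$ over the episodes in stage $i-1$ of that triple, or zero if $i=1$. For sequences indexed by episodes, write $\|v\|_\gamma=(K^{-1}\sum_k|v^k|^\gamma)^{1/\gamma}$.

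The stage lengths are at least $H$ and grow by a factor of at least $1+1/H$. Hence, for fixed $\alpha>0$ and any $X>0$,
$$L_{i+1}\le(1+2/H)g_iL_i,\qquad\sum_{i\ge1:\,L_i\le X}L_i^\alpha\lesssim HX^\alpha.\tag{5}$$

We apply concentration along the successive visits to each triple. The stage boundaries are deterministic visit counts, and the next states are i.i.d. from $P_z$ whatever the adversary does.

### B.2 Propagation of error with changing norms

**Lemma 13.** *For every $h$, we have $\|\omega_h\|_{5/3}\lesssim\sqrt{HSA/K}$ and $\|e_h\|_{3/2}\lesssim\sqrt{H^5SA\ell/K}$. Every settled pair satisfies $R_h(x)\le V_h^\star(x)+1$.*

*Proof.* Let $X=K/(HSA)\ge D$. The first claim is trivial if $X<1$, so assume $X\ge1$. When $L_i<X$, we have $L_{i+1}\le2(X/L_i)^{1/30}L_i$. Therefore, by (5),
$$\sum_k(\omega_h^k)^{5/3}\le KX^{-5/6}+SA\Big(H+2X^{1/30}\sum_{i\ge1:\,L_i<X}L_i^{2/15}\Big)\lesssim KX^{-5/6}.$$
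This proves the first claim.

The second entry of the minimum in the update, together with (C4) for $V_{h+1}^\star$, gives
$$e_h^k\le\bar\phi_h^k+2H\sqrt\ell\,\omega_h^k.\tag{6}$$
This also holds in a first stage, where $e_h^k\le H$.

Define exponents by $1/\gamma_h=2/3-(h-1)/(15H)$. Then $3/2\le\gamma_h\le5/3$ for $1\le h\le H+1$. By Jensen's inequality within each stage and by (5),
$$\sum_k(\bar\phi_h^k)^{\gamma_h}\le(1+2/H)\sum_kg_h^k(\phi_{h+1}^k)^{\gamma_h}.$$
Since $g_h^k\ge1$ and $1/\gamma_h=1/(15H)+1/\gamma_{h+1}$, Hölder's inequality yields
$$\|\bar\phi_h\|_{\gamma_h}\le(1+2/H)\,\|g_h\|_{15H}\,\|\phi_{h+1}\|_{\gamma_{h+1}}.$$
Again by (5),
$$\|g_h\|_{15H}^{15H}\le1+\frac{SA}K\sum_{i\ge1:\,L_i<D}\sqrt{DL_i}\lesssim1,$$
so $\|g_h\|_{15H}\le1+O(1/H)$. Substituting into (6),
$$\|\phi_h\|_{\gamma_h}\le\|e_h\|_{\gamma_h}\le(1+O(1/H))\|\phi_{h+1}\|_{\gamma_{h+1}}+O\big(\sqrt{H^3SA\ell/K}\big).$$
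Iterating over the layers proves the second claim.

Finally, $V_h(x)$ never increases. Its frozen value therefore satisfies
$$n_0\,(R_h(x)-V_h^\star(x))_+^{3/2}\le K\|e_h\|_{3/2}^{3/2}\le n_0$$
when $c_1$ is large enough. ∎

### B.3 The variance-reduced update

Let $\sigma_z^2=\mathrm{Var}_{P_z}(V_{h+1}^\star)$. In the notation of an update of $z$, put
$$\kappa=\sigma_z\sqrt{\ell/t}+\sqrt{\ell/L}+H(u+\ell)/t.$$

**Lemma 14.** *We have $Q^k\ge Q^\star$ for all $k$. Outside first stages, $e_h^k\le\bar\phi_h^k+O(\kappa_h^k)$, where $\kappa_h^k$ is the value of $\kappa$ at the latest update of $z_h^k$.*

*Proof.* We induct over updates. Let visit $s$ occur in episode $k_s$, with next state $y_s$. Write $V_s^\star=V_{h+1}^\star(y_s)$. By the induction hypothesis, $R_s\ge V_s\ge V_s^\star$. So (C4) shows that the second entry of the minimum is at least $Q_z^\star$.

For the third entry, let $f^k$ be the function $R_{h+1}^k-V_{h+1}^\star$ clipped to $[0,1]$. It is known before episode $k$, is nonincreasing in $k$, and stops changing at a state once that state is settled. Write
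$$f_s=f^{k_s}(y_s),\qquad\xi_s=R_s-V_s^\star-f_s,\qquad\phi_s=V_s-V_s^\star.$$
Then $0\le\xi_s\le H$. If $y_s$ was settled, then $\xi_s=0$ by Lemma 13. If it was not, then $R_s=V_s$ and $\phi_s-\xi_s=f_s$. In both cases $0\le\phi_s-\xi_s\le\phi_s$.

The third entry minus $Q_z^\star$ equals
$$\beta+\mathsf L(\phi_s-\xi_s)+\mathsf A(\xi_s)+\big[\mathsf A(V_s^\star)-P_zV^\star\big]+\big[\mathsf A(f_s)-\mathsf L(f_s)\big].\tag{7}$$
Here $0\le\mathsf A(\xi_s)\le Hu/t$, and the first bracket is $O(\kappa)$ in absolute value by (C3).

By (C4), the second bracket is within $2\sqrt{\ell/L}$ of $\mathsf A(P_zf^{k_s})-\mathsf L(P_zf^{k_s})$. By monotonicity, this difference lies between $0$ and $\mathsf A(P_z(f^{k_s}-f^{k_t}))$. Each term of the last average is at most the conditional probability that $y_s$ is unsettled. By (C4), the average is thus at most $u/t+\sqrt{\ell/t}$. So the second bracket is also $O(\kappa)$ in absolute value.

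It remains to compare $\beta$ with $\kappa$. The triangle inequality for empirical standard deviations and (C3) give
$$|\hat\sigma-\sigma_z|\le1+H\sqrt{u/t}+O(H\sqrt{\ell/t}).$$
Hence $|\hat\sigma-\sigma_z|\sqrt{\ell/t}\lesssim\sqrt{\ell/L}+H(u+\ell)/t$, and so $\kappa\lesssim\beta/c_2\lesssim\kappa$. For large $c_2$, expression (7) lies between $0$ and $\mathsf L(\phi_s)+O(\kappa)$. ∎

### B.4 Proof of Theorem 5

**Part I: Regret bound.** Put $E_h=\sum_ke_h^k$ and $\Phi_h=\sum_k\phi_h^k$. We divide the visits in layer $h$ into three groups.

*First stages.* These contribute at most $H^2SA$ to $E_h$.

*Stages $i+1$ with $i\geq1$ and $L_i<D$.* Here $L_{i+1}\le2D$. By (5), these stages contain $O(HSAD)=O(K/H^6)$ visits. By Hölder's inequality and Lemma 13, they contribute
$$O\big(KH^{-2}\|e_h\|_{3/2}\big)=O\big(\sqrt{HSAK\ell}\big).$$

*Stages $i+1$ with $i\geq1$ and $L_i\ge D$.* Here $L_{i+1}\le(1+2/H)L_i$, so the terms $\bar\phi_h^k$ sum to at most $(1+2/H)\Phi_{h+1}$. At the $n$-th visit to a triple, the latest update had $t\ge n/3$. Also, the final counts $u$ of the triples in a layer sum to at most $Sn_0$. By Cauchy–Schwarz and the bound on $\omega_h$, the sum of $\kappa_h^k$ over this group is
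$$O\Big(\sqrt{SA\ell\textstyle\sum_k\sigma^2_{z_h^k}}+\sqrt{HSAK\ell}+H\ell(Sn_0+SA\ell)\Big).$$

Lemma 14 now gives $\Phi_h\le E_h\le(1+2/H)\Phi_{h+1}+B_h$, where $B_h$ is of the order of the last display plus $H^2SA$. It follows that $\Phi_h\lesssim\sum_{h'}B_{h'}$ for every $h$.

Optimism and greedy play give $\Delta_{z_h^k}=e_h^k-\phi_h^k$. Therefore
$$\sum_{k,h}\Delta_{z_h^k}=\sum_h(E_h-\Phi_h)\le\sum_h(E_h-\Phi_{h+1})\le\sum_h\Big(\frac2H\Phi_{h+1}+B_h\Big)\lesssim\sum_hB_h.$$

Apply (2) and (C2), conditioning in each episode on the past and on the initial state. This gives
$$\mathrm{Regret}(K)\le2\sum_{k,h}\Delta_{z_h^k}+2H^2\ell,\qquad\sum_{k,h}\sigma^2_{z_h^k}\le4H^2K+H^3\ell.$$
By Cauchy–Schwarz over $h$,
$$\mathrm{Regret}(K)\lesssim\sqrt{H^3SAK\ell}+H^2S\ell n_0+H^3SA\ell^2\lesssim\sqrt{H^3SAK\ell}+H^6S^2A\ell^2K^{1/4}.$$

**Part II: Bound on local switching cost.** Each completed stage changes at most one entry of the policy. Put $v_i=\log(D/L_i)$. While $v_i>0$, the schedule and the bound $\log(1+1/H)\ge1/(2H)$ give
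$$v_{i+1}+15\le\Big(1-\frac1{30H}\Big)(v_i+15).$$
Since $v_1\le\log K$, each triple has $O(H\log\log K)$ stages shorter than $D$.

A triple with $n$ visits completes $O(H\log(2+n/D))$ stages of length at least $D$. The visit counts in a layer sum to $K$, so by Jensen's inequality the layer has $O(HSA\log(2+H^7))$ such stages. Summing over layers gives $N_{\rm switch}\lesssim H^2SA(\log\log K+\log H)$. ∎
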